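# When Does a Learned Similarity Beat the Dot Product? The Sample Complexity of Online Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2021) compare neural collaborative filtering (NCF) with matrix-factorization collaborative filtering (MCF) through upper bounds on their test errors, and favor NCF when the data form an i.i.d. stream. We ask how many samples the *best* embedding model needs in one pass over such a stream, among all architectures, losses and optimizers. For $n$ users and $n$ items with finitely many hidden types, the answer is a staircase. Learning can stall only at certain partitions of the types. Each has an explicit eigenvalue $\lambda$, and a learner that starts from it needs $n\log n/\lambda$ uniformly exposed samples to move on. This determines the first threshold exactly, and the optimal sample complexity at every smaller target error up to the number of steps. The lower bound is unconditional and holds even if an oracle supplies the similarity network.

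Three comparisons follow. When popularity is uninformative, SGD on a dot product starts to learn as early as any NCF, including the constant. Some preferences are learned exactly by NCF from $n\,\mathrm{polylog}\,n$ samples, while every dot product of dimension $o(n)$ does no better than a constant. Others can be learned offline by a small NCF from $n\log^2n$ samples, yet require $n^{1+c}$ samples in one pass.

## 1. Introduction

Most recommenders store an embedding for each user and item, and score a pair with a similarity function. MCF uses the dot product and NCF uses a neural network. He et al. (2017) argued for the network because it is more expressive. Rendle et al. (2020) found that a well-tuned dot product performs better.

Xu et al. (2021) examined the dispute through expressivity, optimization and generalization. They concluded that MCF suits the transductive setting, while NCF suits the inductive setting, where samples arrive as a stream. That conclusion rests on upper bounds, which do not show that either model needs the samples they ask for. Moreover, NCF is a family of models, so the failure of one network says little about the next. We therefore study three questions about the whole family:

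**1.** how quickly can any model built from embeddings learn from a stream;

**2.** can gradient descent reach that speed, and with which similarity function;

**3.** when is the dot product enough?

The feature that all these models share is that a sample touches only two embeddings and the common network. This is enough to obtain sharp answers. Our contributions are the following.

**1.** We prove a non-asymptotic lower bound for every such learner (Theorem 1).

**2.** We show that SGD attains its rate when the similarity is a bilinear form selected by what has already been learned (Theorem 2). If nothing has been learned yet, this is a dot product (Corollary 1).

**3.** We characterize the optimal sample complexity for every finite preference table and every target error (Theorem 3).

**4.** We separate dot products from one-pass NCF, and one-pass NCF from offline NCF (Theorem 4).

## 2. Related Work

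Offline guarantees for factorization models include those of Srebro and Shraibman (2005) and, under non-uniform sampling, Foygel et al. (2011). De Sa et al. (2015) analyze SGD for low-rank problems from a random start. Closely related pairwise updates recover communities in gossip models (Becchetti et al., 2018; Mallmann-Trenn et al., 2018). These are upper bounds for particular algorithms. Feinerman et al. (2014) obtain the order $\log n/\epsilon^2$ for spreading one bit through noisy pairwise messages.

The closest lower bound is that of Wu et al. (2021). It concerns local streaming algorithms with Lipschitz summary statistics, on block models of constant average degree. We allow growing degree and arbitrary shared information of bounded length. Memory–sample tradeoffs (Raz, 2016; Garg et al., 2026) restrict total memory, whereas our embedding table may be large enough to hold the entire data set.

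Our rates are of Kesten–Stigum type (Janson and Mossel, 2004), and our SGD update is a linearization of belief propagation (Decelle et al., 2011). Learning in stages is known from the leap complexity of Abbe et al. (2023). Troiani et al. (2025) describe such stages for Gaussian multi-index models through a positive operator on matrices, which is the nearest precedent for our operator $\mathcal L$. Their hardness statements concern approximate message passing and first-order methods (Celentano et al., 2020).

Our lower bound borrows three ideas: conditioning on a few variables to control correlations (Montanari, 2008; Raghavendra and Tan, 2012), hierarchies of entropy estimates (Lacker, 2023), and tracking the geometric growth of information (Simchowitz et al., 2018).

## 3. Notations and Background

Logarithms are natural. We write $X_n=\Omega_P(Y_n)$ if for each $\delta>0$ there is $c>0$ such that $X_n\ge cY_n$ with probability at least $1-\delta$ for all large $n$. The symbols $O_P$ and $o_P$ have their usual meanings.

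### 3.1 Preferences and exposure

There are $n$ users and $n$ items, together called *agents*. Each agent $a$ has an independent hidden type $x_a$. User types and item types come from two finite sets, and we write $\pi$ for both distributions. A *table* $p(x,x')$ gives the click probabilities. We fix $q\ge2$ such that $\pi\ge1/q$ and $1/q\le p\le1-1/q$.

Each sample is a pair $(u,i)$ drawn independently from the exposure distribution $P_O$, with a fresh label $y\sim\mathrm{Bernoulli}(p(x_u,x_i))$. The exposure is known, does not depend on the types, and satisfies $1/\kappa\le n^2P_O(u,i)\le\kappa$ for a constant $\kappa$. Let $\rho$ be the spectral norm of the matrix $P_O$. Then $1/n\le\rho\le\kappa/n$, with $\rho=1/n$ for uniform exposure.

As in Xu et al. (2021), we evaluate predictors under uniform exposure. We use the excess squared error
$$\mathrm{Err}(f)=\frac1{n^2}\sum_{u,i}\big(f(u,i)-p(x_u,x_i)\big)^2 .$$

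### 3.2 Dot product, learned similarity and embedding learners

**Definition 1.** An *$M$-bit embedding learner* keeps an $M$-bit string $z_a$ for each agent and a shared $M$-bit string $\theta$, all initialized independently of the data. On the $t$-th sample $(u,i,y)$, it replaces $(z_u,z_i,\theta)$ by an arbitrary randomized function of $(t,u,i,y,z_u,z_i,\theta)$. After $T$ samples, its prediction $f(u,i)$ is an arbitrary function of $(u,i,z_u,z_i,\theta)$.

The learner is *oracle-assisted* if, between samples, $\theta$ may be overwritten by any function of all the types and all past samples.

The definition covers MCF and NCF of any depth, with added or concatenated embeddings, trained in finite precision by one-pass SGD or Adam on any per-sample loss. Optimizer states count toward $M$. An oracle can retrain the shared network on all past data at every step.

### 3.3 Equitable partitions and their rates

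Let $\mathcal P$ partition the user types and the item types into cells. For cells $A,B$ on opposite sides, let $p_{AB}$ be the $\pi$-average of $p$ on $A\times B$, and let $p_{\mathcal P}$ be the table of these averages. A predictor that knows only the cells has error
$$\mathcal E(\mathcal P)=\mathbb E\,(p-p_{\mathcal P})^2 .$$

The partition is *equitable* (Godsil and Royle, 2001) if every row and column of every block $A\times B$ has average $p_{AB}$. Click rates on known cells then reveal nothing new about an agent. Repeatedly splitting cells according to those rates, starting from one cell per side, gives the coarsest equitable partition $\mathcal P_0$.

The partition with one cell per side is equitable exactly when popularity is uninformative. Examples are logistic dot-product tables with sign-symmetric factors, and tables that depend only on which uniform binary traits of $x$ and $x'$ agree.

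Fix an equitable $\mathcal P$. On the block $A\times B$, standardize the label and the residual preference:
$$\xi=\frac{y-p_{AB}}{\sqrt{p_{AB}(1-p_{AB})}},\qquad W(x,x')=\frac{p(x,x')-p_{AB}}{\sqrt{p_{AB}(1-p_{AB})}} .$$
The label has likelihood ratio $1+\xi W$ with respect to $\mathrm{Bernoulli}(p_{AB})$.

Let $V_A$ be the space of mean-zero functions in $L^2(\pi(\cdot|A))$. The kernel $W$ defines operators $\mathbf W_{AB}:V_B\to V_A$ of norm at most $1$, with $\mathbf W_{BA}=\mathbf W_{AB}^\top$. For a family $\Sigma=(\Sigma_A)$ of operators on the spaces $V_A$, set
$$\mathcal L(\Sigma)_A=\sum_{B\text{ opposite to }A}\pi(B)\,\mathbf W_{AB}\,\Sigma_B\,\mathbf W_{BA}.$$
This map preserves positive semidefiniteness and is self-adjoint for the inner product $\sum_A\pi(A)\operatorname{tr}(\Sigma_A^\top\Sigma'_A)$. Its spectrum is symmetric because it exchanges the two sides.

**Definition 2.** The *rate* $\lambda(\mathcal P)\in[0,1]$ is the largest eigenvalue of $\mathcal L$, taken to be $0$ if all $V_A$ vanish.

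The rate is positive exactly when $\mathcal E(\mathcal P)>0$. With one cell per side it equals $\sigma^2$, where $\sigma$ is the top singular value of $W$.

## 4. The Speed Limit for Every Architecture

The meaning of $\mathcal L$ can be seen informally. Suppose that the posterior density of an item's type within its cell is $1+s$, with $s$ small. One label then moves the user's posterior by about $\xi\mathbf W_{AB}s$. The covariances of these deviations should therefore grow according to $\mathcal L$, from an initial size of order $1/n$.

This reasoning treats the agents as independent. After $n\log n$ samples they are not, and a learner could try to exploit that. The next theorem shows that it gains nothing in the exponent.

**Theorem 1.** *There is a constant $C$, depending only on $\kappa$, with the following property. Let $\mathcal P$ be equitable with $\lambda=\lambda(\mathcal P)>0$. Let $\eta\in(0,1]$, $n\ge3$ and $M\ge\log n$. Every oracle-assisted $M$-bit embedding learner satisfies, with probability at least $1-4/n$,*
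$$\mathrm{Err}(f)\ \ge\ \mathcal E(\mathcal P)-C\Big(\frac{q\log n}{\eta\lambda}\Big)^{C}\sqrt{\frac Mn\,e^{(1+\eta)\lambda\rho T}} .$$

For a fixed table and $M=n^{o(1)}$, no learner improves on $\mathcal E(\mathcal P)$ before $(1-o(1))\log n/(\lambda\rho)$ samples. Networks and embeddings with $n^{b}$ bits reduce this bound only by the factor $1-b$. Since the oracle may know everything, the obstacle lies in learning the embeddings, and better training of the shared network cannot remove it. All proofs are in the appendix.

## 5. Optimization Paths that Attain the Limit

Suppose that every agent stores a guess of its cell. Give an agent with guess $A$ a trainable vector $w_a\in V_A$, and use the similarity and loss
$$\langle w_u,\mathbf W_{AB}w_i\rangle,\qquad \tfrac12\big(\xi-\langle w_u,\mathbf W_{AB}w_i\rangle\big)^2. \tag{1}$$
Here $A$, $B$ and $\xi$ are computed from the guesses. The learned part of the embeddings thus selects the bilinear form applied to the new part. Write $\bar\xi_{ui}$ for the mean of $\xi$ on the pair $(u,i)$, given types and guesses.

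**Theorem 2.** *Fix a table, an equitable $\mathcal P$ with $\lambda=\lambda(\mathcal P)>0$, and $\epsilon>0$. Suppose that all but $o_P(n)$ guesses are correct. Initialize the $w_a$ as independent isotropic Gaussians of a small enough scale $n^{-O(1)}$. Run SGD on (1), with learning rate $1$, for $\lceil(1+\epsilon)\log n/(\lambda\rho)\rceil$ fresh samples. Then*
$$\sum_{u,i}P_O(u,i)\,\bar\xi_{ui}\,\langle w_u,\mathbf W_{AB}w_i\rangle=\Omega_P\big(\|w\|^2/n\big). \tag{2}$$

The scores have root mean square $O(\|w\|^2/n)$. So (2) says that they have non-vanishing correlation with the residual preference.

**Corollary 1 (The dot product starts first).** *Fix a non-constant table with uninformative popularity, and put $T^*=\log n/(\sigma^2\rho)$.*

*(a) With $(1-\epsilon)T^*$ samples, no oracle-assisted learner with $M=n^{o(1)}$ improves on the best constant by more than $o_P(1)$.*

*(b) With $(1+\epsilon)T^*$ samples, one-dimensional MCF satisfies (2) for the score $w_uw_i$. It is initialized as above and trained by SGD on $\frac12(\xi-w_uw_i)^2$ with learning rate $\sigma$.*

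Once some structure is known, the choice of similarity matters. Take $k$ equally likely cells per side and one hidden sign per agent. Let $W$ be the product of the two signs times $\tau H_{AB}$, where $H$ is a Hadamard matrix. Then $\lambda(\mathcal P)=\tau^2$, while the squared top singular value of $W$ is only $\tau^2/k$.

## 6. Generalization for Online Collaborative Filtering

Fix a table and a target error $R\ge0$. Let $\tau^*(R)$ be the infimum of all $\tau$ for which embedding learners with $M=n^{o(1)}$ attain $\mathrm{Err}\le R+o_P(1)$ from $\tau\log n/\rho$ samples.

An *$R$-chain* is a sequence of equitable partitions $\mathcal P_0,\mathcal P_1,\dots,\mathcal P_{k-1}$ that starts at the coarsest one, in which each refines the previous one and
$$\mathcal E(\mathcal P_0)>\dots>\mathcal E(\mathcal P_{k-1})>R.$$

**Theorem 3 (Optimal sample complexity).** *For every table and every $R\ge0$,*
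$$\max_{\substack{\mathcal P\text{ equitable}\\ \mathcal E(\mathcal P)>R}}\frac1{\lambda(\mathcal P)}\ \le\ \tau^*(R)\ \le\ \max_{R\text{-chains}}\ \sum_j\frac1{\lambda(\mathcal P_j)},$$
*where an empty maximum is zero. The lower bound also holds with an oracle. The upper bound is achieved without one, by a learner with $M=\mathrm{polylog}\,n$ that knows $q$ but not the table.*

The two sides differ by at most the length of the longest chain. This is less than the number of types, however weak the signals are. They coincide at the first step:
$$\tau^*(R)=1/\lambda(\mathcal P_0)\quad\text{for all $R$ slightly below }\mathcal E(\mathcal P_0).$$

Exposure enters only through $\rho$. For a product exposure, $n\rho=\sqrt{1+\chi^2(P_O\|P_{\mathrm{unif}})}$. Within our bounded range, exposure bias therefore lowers both bounds on the number of samples, although the test distribution is uniform. Our learner uses inverse propensity weights on only $o(n\log n)$ samples.

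We now let the number of types grow. Types are uniform on $\{\pm1\}^m$, with $m$ divisible by $4$. For a pair of types, define $e_j\in\{0,1\}$ by $x_jx'_j=(-1)^{e_j}$, and put
$$F=(-1)^{e_2e_4+e_6e_8+\dots+e_{m-2}e_m},\qquad \gamma_k=(-1)^{e_1e_2+e_2e_3+\dots+e_{k-2}e_{k-1}},$$
so that $\gamma_1=\gamma_2=1$. With $c_1=1/(5m)$ and $c_k=1/(10m)$ for $k\ge2$, define
$$p_{\rm flat}=\tfrac12+\tfrac14F,\qquad p_{\rm stair}=p_{\rm flat}+\sum_{k=1}^mc_k(-1)^{e_k}\gamma_k .$$
Both tables are computed from $(x,x')$ by networks of size polynomial in $m$. On both, the constant $\frac12$ has error $\frac1{16}+o_P(1)$.

**Theorem 4 (Separations).** *Let the exposure be uniform and let $m=\Theta(\log n)$. Put $d_*=\min(n,2^{m/2})$.*

*(a) On $p_{\rm stair}$, an embedding learner with $M=\mathrm{polylog}\,n$ attains $\mathrm{Err}=0$ from $O(n\log^{12}n)$ samples, with probability tending to one. It uses a fixed similarity network, and trains and rounds one embedding coordinate at a time.*

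*(b) On $p_{\rm stair}$, every dot-product predictor of dimension $d=o(d_*)$ has $\mathrm{Err}\ge\frac1{16}-o_P(1)$, however it is obtained. A dot product whose signs give the Bayes classifier has dimension $\Omega_P(d_*^{1/4})$.*

*(c) There is $c>0$ such that the following holds on $p_{\rm flat}$ when $m\le c\log n$. Offline least squares over binary embeddings attains $\mathrm{Err}=o_P(1)$ from $n\log^2n$ samples. Every oracle-assisted learner with $M\le\sqrt n$ and $T\le n2^{m/2}$ has $\mathrm{Err}\ge\frac1{16}-o_P(1)$.*

For $m\ge2\log_2n$, parts (a) and (b) show that a neural similarity can succeed where every dot product of sublinear dimension fails. Part (c) shows that expressivity and a good generalization bound do not make a network trainable in one pass. The two tables differ by only $O(1/m)$ in mean square. The faint extra terms make each trait learnable once the earlier ones are known.

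## 7. Summary, Scope and Limitation

Our results support a different side of the debate at different stages of training. Without a popularity signal, no similarity starts to learn before the dot product does. Afterwards, a neural similarity can use the structure already found to reach preferences that no dot product of sublinear dimension represents.

We do not close the gap between the maximum and the sum in Theorem 3. That theorem is informative for tables with balanced blocks, since $o(n\log n)$ samples suffice when $\mathcal E(\mathcal P_0)=0$. Its learner combines stagewise SGD with rounding and model selection, and we make no claim about end-to-end training of a standard multilayer perceptron. The error bound in Theorem 4(b) is for scores without a nonlinear link. Our lower bounds do not cover repeated passes over the embeddings, or exposure that depends on the hidden types.

---

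# Appendix

Sections A.1–A.3 contain the proofs for Sections 4–6, and Section A.4 contains two auxiliary lemmas. We write $P(a,b)$ for the symmetric extension of $P_O$, which is zero for agents on the same side. The weights $h_a$ and operators $J_A$ are those of Lemma A.5, and $\|s\|_J^2=\langle s,J_As\rangle$ for $s\in V_A$.

## A.1 Material for Section 4

In this section $O(\cdot)$ hides factors of at most $C(q/\eta)^C$, and $D(\cdot\|\cdot)$ is relative entropy. We may assume that $n$ is large, $T\le\log n/(\lambda\rho)$ and $q/(\eta\lambda)\le n^{1/4}$, since otherwise Theorem 1 is trivial. By rescaling $\eta$, it suffices to obtain the exponent
$$\lambda'T,\qquad\lambda'=(1+50\eta)\lambda\rho .$$

By Hoeffding's inequality, with probability at least $1-1/n$, every agent $b$ and opposite cell $A$ satisfy
$$\sum_{a:\,x_a\in A}h_aP(a,b)\le(1+\eta)\pi(A)\rho h_b. \tag{A.1}$$
Fix the learner's random bits and an assignment of cells satisfying (A.1). The types remain independent, with laws $\pi(\cdot|A)$. An *outcome at time $t$* consists of the types and the first $t$ samples. Its law is denoted by $\mathbb P_t$.

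The *history* $H_a^t$ lists, for each sample so far that involved $a$, the time, the partner, the label, and the values of $\theta$ and of the partner's string just before the update. It determines $z_a$. We drop the superscript $t$ when it is clear.

Call an outcome *regular* if no agent has been sampled more than $6\kappa\log n/\lambda$ times. By Chernoff's bound, the outcome at time $T$ is regular with probability at least $1-1/n$. On regular outcomes,
$$G_b=(x_b,H_b,\theta)$$
takes at most $\exp(CM\log n/\lambda)$ values.

Let $\nu$ be any law on outcomes and let $Z$ be a random variable. For an agent $a$ in cell $A$, define
$$s_a(Z)=\frac{\nu(x_a=\cdot\mid Z)}{\pi(\cdot|A)}-1\in V_A,\qquad\varphi_a(Z)=\|s_a(Z)\|_J^2=O(1).$$
Posteriors are martingales. Hence, if $Z'$ determines $Z$,
$$\mathbb E[\varphi_a(Z')\mid Z]-\varphi_a(Z)=\mathbb E\big[\|s_a(Z')-s_a(Z)\|_J^2\mid Z\big]. \tag{A.2}$$
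Our potential and its conditional version are
$$\Phi_t(\nu)=\sum_ah_a\mathbb E_\nu\varphi_a(H_a),\qquad Y_b=\Phi_t\big(\nu(\cdot\mid G_b)\big).$$
Put $\delta_{ab}=\mathbb E\varphi_a(H_a,G_b)-\mathbb E\varphi_a(H_a)\ge0$. Then $\sum_ah_a\delta_{ab}=\mathbb EY_b-\Phi_t(\nu)$.

We will bound $\Phi_t(\nu)$ for all laws $\nu$ simultaneously. Dependence between agents will cost only the terms $\delta_{ab}$, which involve the same potential under conditioned laws.

**Lemma A.1.** *Let $a,b$ lie in opposite cells $A,B$, and let $y$ be a fresh label for this pair. Under any $\nu$,*
$$\begin{aligned}\mathbb E\varphi_a(H_a,H_b,\theta,y)-\mathbb E\varphi_a(H_a)\le{}&(1+\eta)\,\mathbb E\|\mathbf W_{AB}s_b(H_b)\|_J^2\\&+O\big(\delta_{ab}+\delta_{ba}+\mathbb E[\varphi_b(H_b)\varphi_a(H_a,G_b)]\big).\end{aligned}$$

*Proof.* Let $Z=(H_a,H_b,\theta)$. Passing from $H_a$ to $Z$ gains at most $\delta_{ab}$. Now condition on $Z$, and put
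$$r=1+s_a(Z),\qquad\omega(x)=\mathbb E[W(x,x_b)\mid Z,x_a=x],$$
$$\bar\omega=\langle r,\omega\rangle,\qquad\omega_0=\mathbf W_{AB}s_b(H_b).$$
By Bayes' rule, the label changes $r$ by $\xi r(\omega-\bar\omega)/(1+\xi\bar\omega)$. The label has density $1+\xi\bar\omega\ge1/q$ with respect to $\mathrm{Bernoulli}(p_{AB})$, under which $\xi^2$ has mean $1$. By (A.2), the gain from the label is therefore
$$(1+O(|\bar\omega|))\,\|r(\omega-\bar\omega)\|_J^2. \tag{A.3}$$

Let $\ell=\mathbb E[\|s_b(H_b,G_a)-s_b(H_b)\|^2\mid Z]$, so that $\mathbb E\ell\le\delta_{ba}$. Equitability gives
$$\omega(x_a)-\omega_0(x_a)=\big\langle W(x_a,\cdot),\,s_b(H_b,G_a)-s_b(H_b)\big\rangle .$$
Since $r\le q$, it follows that $\|r(\omega-\omega_0)\|^2=O(\ell)$.

Put $\varepsilon=\|s_a(Z)\|\|s_b(H_b)\|+\sqrt\ell$. Then $\|r\omega-\omega_0\|=O(\varepsilon)$. As $\omega_0$ has mean zero, also $\bar\omega=O(\varepsilon)$. Thus (A.3) is at most
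$$\|\omega_0\|_J^2+O(\varepsilon\|\omega_0\|_J+\varepsilon^2)\le(1+\eta)\|\omega_0\|_J^2+O(\varepsilon^2).$$
Finally, (A.2) gives $\mathbb E[\varphi_b(H_b)\varphi_a(Z)]\le\mathbb E[\varphi_b(H_b)\varphi_a(H_a,G_b)]$. ∎

Under a general law, the next sample is not fresh. The next lemma pays for this in relative entropy.

**Lemma A.2.** *Let $\nu^+\ll\mathbb P_{t+1}$ have marginal $\nu$ at time $t$. Put $\Phi=\Phi_t(\nu)$ and $\Delta=D(\nu^+\|\mathbb P_{t+1})-D(\nu\|\mathbb P_t)$. For some $K=O(1)$,*
$$\begin{aligned}\Phi_{t+1}(\nu^+)\le{}&\Phi+\frac K{n^2}\sum_b(\mathbb EY_b-\Phi)+(1+\eta)^4\lambda\rho\,\Phi\\&+\frac K{n^2}\sum_bh_b\mathbb E[\varphi_b(H_b)Y_b]+K\Delta .\end{aligned}$$

*Proof.* Let $\nu'$ extend $\nu$ by a fresh sample. By the chain rule, $\Delta=D(\nu^+\|\nu')$. Let $I_a(\nu^+)$ and $I_a(\nu')$ be the increments of $\mathbb E\varphi_a(H_a)$ from time $t$ to $t+1$ under the two laws.

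Under $\nu'$, the sampled pair is independent of the past. Hence $I_a(\nu')$ is at most the sum over $b$ of $P(a,b)$ times the bound in Lemma A.1. For $b$ in cell $B$, (A.1) and Lemma A.5 give
$$\sum_ah_aP(a,b)\,\mathbf W_{BA}J_A\mathbf W_{AB}\preceq(1+\eta)^2\lambda\rho\,h_bJ_B,$$
where $A$ is the cell of $a$. Using $P\le\kappa/n^2$ for the other terms, we obtain
$$\sum_ah_aI_a(\nu')\le(1+\eta)^3\lambda\rho\Phi+O(n^{-2})\sum_b\big(\mathbb EY_b-\Phi+h_b\mathbb E[\varphi_b(H_b)Y_b]\big).$$

We next compare the two laws. For each value $H$ of $H_a^{t+1}$, let $v_H(x)=\sqrt{\nu^+(x_a=x,H)}$, with Euclidean norm $|v_H|$. By (A.2),
$$I_a(\nu^+)=\sum_H\|\Psi_H(v_H)\|_J^2,\qquad\Psi_H(v)=\frac{v^2}{\pi(\cdot|A)\,|v|}-|v|\big(1+s_a(H_a^t)\big),$$
with $\Psi_H(0)=0$. The same formula, with the same maps, holds for $\nu'$. Each $\Psi_H$ is $O(1)$-Lipschitz. Therefore
$$I_a(\nu^+)\le(1+\eta)I_a(\nu')+O(d_a),$$
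where $d_a$ is the squared Hellinger distance $\sum(\sqrt{\nu^+}-\sqrt{\nu'})^2$ between the two laws of $(x_a,H_a^{t+1})$.

It remains to show $\sum_ad_a=O(\Delta)$. Condition on the outcome at time $t$, and let $\mu,\mu'$ be the two laws of the next sample. Agent $a$ does not distinguish between samples that do not involve it, so we merge these into one atom. Let $d_a'$ be the sum of $(\sqrt\mu-\sqrt{\mu'})^2$ over the samples involving $a$, and let $\mu_a,\mu_a'$ be their total masses. Since $\mu'_a\le\frac12$, the merged atom contributes
$$\big(\sqrt{1-\mu_a}-\sqrt{1-\mu'_a}\big)^2\le8\big(\sqrt{\mu_a}-\sqrt{\mu'_a}\big)^2\le8d_a'.$$
Data processing gives $d_a\le9\,\mathbb Ed_a'$. Each sample involves two agents, so $\sum_ad'_a\le2D(\mu\|\mu')$. Hence $\sum_ad_a\le18\Delta$. ∎

At time $0$, Pinsker's inequality and the independence of the types give $\Phi_0(\nu)=O(D(\nu\|\mathbb P_0))$. Enlarge $K$ so that
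$$\Phi_0(\nu)\le KD(\nu\|\mathbb P_0),\qquad\varphi_a\le K,\qquad K\ge14\kappa^2.$$
In particular, $\Phi_t\le2nK$ always. Choose $L=O(M\log n/\lambda)$ with $L\ge\log n$ such that each $G_b$ takes at most $e^L/(2nK^2)$ values on regular outcomes. Define
$$\alpha=\eta\lambda,\qquad\Lambda=\frac{KL}\alpha,\qquad\Gamma_t=\frac{4K^2\Lambda(T-t)}n,\qquad U_*=\frac{K(\Gamma_0+2\Lambda)}\eta,$$
$$U_t(\Gamma)=U_*\exp\Big(\lambda't+\frac{(\Gamma-\Gamma_t)_+}\Lambda\Big).$$
The second term in the exponent allows faster growth under heavily conditioned laws, for which the nonlinear term of Lemma A.2 is not small.

**Lemma A.3.** *Suppose $U_*e^{\lambda'T}\le\alpha n/K$. Let $t\le T$ and $\Gamma\ge0$, and let $\nu\le e^\Gamma\mathbb P_t$ be a law on regular outcomes. Write $D=D(\nu\|\mathbb P_t)$ and $U=U_t(\Gamma)$. Then*
$$\Phi_t(\nu)\le KD+U, \tag{A.4}$$
$$\mathbb EY_b\le KD+(1+3L/\Lambda)U\le5U\quad\text{for every }b. \tag{A.5}$$

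*Proof.* The definitions give
$$D\le\Gamma,\qquad K(\Gamma+L)\le\eta U,\qquad U_t(\Gamma+L)\le(1+2L/\Lambda)U.$$

We first show that (A.4) for all laws at time $t$ implies (A.5). Call a value of $G_b$ *rare* if its $\nu$-probability is below $e^{-L}$. Rare values have total probability at most $1/(2nK^2)$. They thus contribute at most $1$ to each of $\mathbb EY_b$ and $\mathbb E[\varphi_b(H_b)Y_b]$.

For any other value, $\nu(\cdot|G_b)\le e^{\Gamma+L}\mathbb P_t$, so
$$Y_b\le KD\big(\nu(\cdot|G_b)\,\|\,\mathbb P_t\big)+U_t(\Gamma+L)\le4U. \tag{A.6}$$
The mean of this relative entropy is $D$ plus the entropy of $G_b$, which is at most $D+L$. Since $KL+1\le(L/\Lambda)U$, (A.5) follows.

We now prove (A.4) by induction on $t$. It holds at $t=0$. Let $\nu^+\le e^\Gamma\mathbb P_{t+1}$ be supported on regular outcomes. Its marginal $\nu$ satisfies the hypotheses at time $t$, so $\Phi\le(1+\eta)U$. We bound the terms in Lemma A.2.

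Since $2K/n\le1$, the first two terms form a convex combination of $\Phi$ and the $\mathbb EY_b$. By (A.4) and (A.5), their sum is at most
$$KD+U+\frac{6KL}{n\Lambda}U\le KD+U+6\eta\lambda\rho U .$$
The third term is at most $(1+31\eta)\lambda\rho U$.

The fourth term is always at most $4K^2U/n$, because $Y_b\le2nK$. If $\Gamma\le\Gamma_t$, then $K/\alpha\le U\le\alpha n/K$, and (A.6) gives the better bound
$$\frac K{n^2}(8U^2+2n)\le10\eta\lambda\rho U.$$
Altogether,
$$\Phi_{t+1}(\nu^+)\le K(D+\Delta)+U\Big(1+\lambda'+\frac{4K^2}n\mathbf 1[\Gamma>\Gamma_t]\Big)\le K(D+\Delta)+U_{t+1}(\Gamma).$$
This is (A.4) at time $t+1$. ∎

**Proof for Theorem 1.** Put $\varepsilon^2=KU_*e^{\lambda'T}/(\alpha n)$. Since $T/n\le\log n/\lambda$, we have $KU_*/\alpha\le C(q\log n/(\eta\lambda))^CM$. If $\varepsilon>1$ there is nothing to prove. Otherwise Lemma A.3 applies.

Clip $f$ to $[0,1]$, which can only reduce its error. Let $\mathrm{Adv}$ be the average of $(f-p_{\mathcal P})(p-p_{\mathcal P})$ over all pairs. Suppose that the event "the outcome is regular and $\mathrm{Adv}>\varepsilon$" has probability at least $1/n$. Let $\nu$ be $\mathbb P_T$ conditioned on it, so that $\nu\le n\mathbb P_T$.

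The prediction $f(u,i)$ is determined by $(H_i,G_u)$. By equitability, the conditional mean of $(p-p_{\mathcal P})(x_u,x_i)$ given these variables is at most $\|s_i(H_i,G_u)\|$ in absolute value. Cauchy–Schwarz and (A.5) with $\Gamma=\log n\le\Lambda$ give
$$\varepsilon^2<(\mathbb E_\nu\mathrm{Adv})^2\le\frac{\kappa^2}{n^2}\sum_u\mathbb EY_u\le\frac{5e\kappa^2U_*e^{\lambda'T}}n\le\varepsilon^2,$$
a contradiction. So the event has probability less than $1/n$.

Finally, $\mathrm{Err}(f)$ is at least the average of $(p-p_{\mathcal P})^2$ minus $2\,\mathrm{Adv}$. Under the original law of the types, the bounded differences inequality shows that this average is at least $\mathcal E(\mathcal P)-\sqrt{\log n/n}$ with probability at least $1-1/n$. A union bound over the four exceptional events completes the proof. ∎

## A.2 Material for Section 5

Constants now depend on the table, $\kappa$ and $\epsilon$.

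**Proof for Theorem 2.** Choose $\eta>0$ with $(1-3\eta)(1+\epsilon)\ge1$, and let $T$ be the number of steps. Condition on the types and guesses. By Lemma A.6, it suffices to study
$$w_{t+1}=(I+\mathbf G_t)w_t,\qquad w_0\sim N(0,I).$$
The $\mathbf G_t$ are i.i.d. symmetric matrices whose only nonzero blocks are $\xi\mathbf W_{AB}$ at $(u,i)$ and its transpose at $(i,u)$. Their mean $\bar{\mathbf G}$ has a symmetric spectrum and Frobenius norm $O(1/n)$. Let $\beta$ be its largest eigenvalue, with unit eigenvector $v$.

*Step 1: growth of the signal.* Let $\mathcal L\Sigma=\lambda\Sigma$ with $\|\Sigma\|=1$. For $x\in A$, let $k_x\in V_A$ represent evaluation at $x$. Then $\mathbb E[k_xk_x^\top]=I$ on $A$, and $\mathbb E[W(x,x')k_{x'}k_x^\top]=\mathbf W_{BA}$ on $A\times B$.

Put $\tilde v_a=h_a\Sigma_Ak_{x_a}$ for agents with a correct guess, and $\tilde v_a=0$ for the others. By bounded differences, and since only $o_P(n)$ guesses are wrong,
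$$\|\tilde v\|^2=(1+o_P(1))n,\qquad\tilde v^\top\bar{\mathbf G}\tilde v=n\rho\langle\Sigma,\mathcal L\Sigma\rangle+o_P(1).$$
Thus $\beta\ge(1-o_P(1))\lambda\rho$.

*Step 2: growth of the noise.* Let $N(w)=\sum_ah'_a\|w_a\|_J^2$. Here $h'_a=h_a$ for a correct guess and $h_a'=C_0h_a$ for a wrong one, where $C_0$ is a large constant. We claim that, with probability tending to one,
$$\mathbb EN(\mathbf Gw)\le\beta'N(w)\quad\text{for all }w,\qquad\beta'=(1+2\eta)\lambda\rho. \tag{A.7}$$
The left side is a sum of quadratic forms in the $w_b$, with matrices
$$\sum_ah'_aP(a,b)\,\mathbb E[\xi^2\mid a,b]\,\mathbf W_{BA}J_A\mathbf W_{AB}.$$

Suppose that $b$ guesses correctly. By equitability, $\xi^2$ has mean $1$ when $x_a$ is averaged over a cell. Hoeffding's inequality then shows that the matrix is $\rho h_b\mathcal L(J)_B+o_P(1/n)$, uniformly in $b$, and Lemma A.5 applies. If $b$ guesses wrongly, the matrix has norm $O(1/n)+C_0\,o_P(1/n)$. This is below $\beta'h_b'$ when $C_0$ is large, which proves (A.7).

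*Step 3: second moments.* Let $S_t=\|\mathbb Ew_tw_t^\top\|$ and $N_t=\mathbb EN(w_t)$. Since $P\le\kappa/n^2$, every unit vector $v'$ satisfies
$$\mathbb E\langle v',\mathbf Gw\rangle^2\le C\|w\|^2/n^2. \tag{A.8}$$
Also $\mathbb E\|\bar{\mathbf G}w_t\|^2\le\|\bar{\mathbf G}\|_F^2S_t$. Hence
$$S_{t+1}\le(1+\beta)^2S_t+\frac{CN_t}{n^2},\qquad N_{t+1}\le(1+\beta')N_t+\frac Cn\sqrt{N_tS_t}.$$

Divide by $(1+\beta)^{2t}$ to obtain $\tilde S_t$ and $\tilde N_t$. By Step 1, with probability tending to one,
$$\zeta:=\frac{1+\beta'}{(1+\beta)^2}\le e^{-(1-3\eta)\lambda\rho}.$$
The second recursion gives $\tilde N_{t+1}^{1/2}\le(\zeta\tilde N_t)^{1/2}+C\tilde S_t^{1/2}/n$, so $\tilde N_t\le2\zeta^tN_0+C\max_{j\le t}\tilde S_j$. Substitute this into the first recursion and use $T=O(n\log n)$. For $t\le T$ we get
$$\tilde S_t\le C(S_0+N_0/n),\qquad\tilde N_t\le C(\zeta^tN_0+S_0+N_0/n). \tag{A.9}$$
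These bounds hold for any starting distribution.

Put $Q=(1+\beta)^T$, which tends to infinity. For the Gaussian start, $S_0=1$, $N_0=O(n)$ and $\zeta^T\le1/n$. Therefore $N_t=O(Q^2)$ for every $t\le T$.

*Step 4: the signal survives.* Start the recursion instead at $w_0=v$. By (A.8) and (A.9), the martingale $\langle v,w_t\rangle/(1+\beta)^t$ starts at $1$ and has variance $O(T/n^2)=o(1)$. So the product $\Pi$ of the $T$ update matrices satisfies
$$\|\Pi^\top v\|\ge v^\top\Pi v=(1+o_P(1))Q.$$
For the Gaussian start, $\langle v,w_T\rangle$ is, given $\Pi$, a centered Gaussian with standard deviation $\|\Pi^\top v\|$. Hence $|\langle v,w_T\rangle|=\Omega_P(Q)$.

If $v'$ is a unit eigenvector with a negative eigenvalue, (A.8) gives $\mathbb E\langle v',w_T\rangle^2\le1+O(Q^2T/n^2)=o(Q^2)$. The negative part $\bar{\mathbf G}_-$ of $\bar{\mathbf G}$ thus satisfies $\|\bar{\mathbf G}_-w_T\|=o_P(Q/n)$. Since $\|w_T\|=O_P(Q)$,
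$$w_T^\top\bar{\mathbf G}w_T\ge\beta\langle v,w_T\rangle^2-\|w_T\|\,\|\bar{\mathbf G}_-w_T\|=\Omega_P(\|w_T\|^2/n).$$
The left side is twice the sum in (2). ∎

**Proof for Corollary 1.** Part (a) is Theorem 1. For part (b), repeat the preceding proof with scalar $w_a$, with $\sigma$ in place of $\mathbf W_{AB}$, and with $J=1$. In Step 1, take $\tilde v_a$ to be $h_a$ times the top left or right singular function of $W$ at $x_a$. This gives $\beta\ge(1-o_P(1))\sigma^2\rho$. Step 2 gives $\beta'=(1+2\eta)\sigma^2\rho$, and the remaining steps are unchanged. ∎

## A.3 Material for Section 6

We say that a learner *knows* a partition if all but $o_P(n)$ agents store their correct cell.

**Lemma A.4.** *Suppose that the learner knows a partition and that each item stores $\psi_i\in[-1,1]$. Put*
$$g(x)=\frac1n\sum_ip(x,x_i)\psi_i,$$
*and suppose that $\max_Ag-\min_Ag=\Omega_P(1)$ on a user cell $A$. Split $A$ at the widest gap between consecutive values of $g$. Given the midpoint of that gap to precision $1/\log n$, the learner can know the resulting partition after $T'=\lceil n\sqrt{\log n}\rceil$ more samples. The same holds with the two sides exchanged.*

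*Proof.* User $u$ adds up $y\psi_i/(nT'P_O(u,i))$ over its samples. The sum has mean $g(x_u)$ and variance at most $\kappa n/T'=o(1)$. The gap has width $\Omega_P(1)$. By Chebyshev's inequality, comparison with the midpoint is correct for all but $o_P(n)$ users. ∎

**Proof for Theorem 3.** For the lower bound, let $\tau<1/\lambda(\mathcal P)$ and apply Theorem 1 with $(1+\eta)\lambda(\mathcal P)\tau<1$.

For the upper bound, we first allow $O(\log\log n)$ bits of advice in total. Each piece of advice may depend on the table, the types and the samples seen so far. The advice specifies the schedule and the choices made below. It also gives the numbers $p_{AB}$ and the matrices $\mathbf W_{AB}$ in orthonormal bases, to precision $1/\log n$. Errors of that size are absorbed by the $o_P$ terms in Steps 1 and 2 of the proof of Theorem 2.

*Reaching an equitable partition.* Suppose that the known partition is not equitable. Then, for some cells $A,B$, the average of $p(x,\cdot)$ over $B$ is not constant on $A$. Apply Lemma A.4 with $\psi$ the indicator of the guess $B$. This splits $A$ along a superlevel set of that average.

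After at most $2q$ splits, the partition is equitable. If we start from one cell per side, no split cuts a cell of any equitable partition, so we reach $\mathcal P_0$.

*Leaving an equitable partition.* Suppose that the learner knows an equitable $\mathcal P$ with $\mathcal E(\mathcal P)>R$. Run the SGD of Theorem 2, and rescale by an advised power of two so that $n\le\|w\|^2\le4n$.

By (2), $\|\bar{\mathbf G}w\|^2=\Omega_P(1/n)$. By Cauchy–Schwarz, every block of $\bar{\mathbf G}w$ has norm $O(1/n)$. So an $\Omega_P(1)$ fraction of the agents have a block of norm $\Omega_P(1/n)$. A random list of $\lceil\log n\rceil$ agents contains such an agent with a correct guess, with probability tending to one. The advice names it, and by symmetry we take it to be a user $u$ in cell $A$.

For some cell $B$ and coordinate $k$, the values
$$\psi_i=n^2P_O(u,i)\,w_{i,k}\,\mathbf 1[i\text{ guesses }B]$$
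satisfy $|n^{-1}\sum_i\bar\xi_{ui}\psi_i|=\Omega_P(1)$. Their mean square is $O(1)$, so clipping them at level $\ell$ changes this average by $O(1/\ell)$. After clipping at an advised level $O_P(1)$ and rescaling, we may assume $|\psi_i|\le1$.

On $A$, the function $g$ of Lemma A.4 is, up to $o_P(1)$, a constant plus a fixed positive multiple of
$$g_0(x)=\frac1n\sum_{i:\,x_i\in B}W(x,x_i)\psi_i .$$
This function has mean zero on $A$, and $|g_0(x_u)|=\Omega_P(1)$. Lemma A.4 therefore splits off a nonempty proper superlevel set $S$ of $g_0$. We then refine to an equitable partition $\mathcal P'$ as above.

The error strictly decreases. Indeed, $\langle\mathbf 1_S,g_0\rangle>0$, so for some $x'\in B$ the average of $p(\cdot,x')$ over $S$ differs from $p_{AB}$. By equitability, that average equals the average of $p_{\mathcal P'}(\cdot,x')$ over $S$. Hence $p_{\mathcal P'}\ne p_{\mathcal P}$, and $\mathcal E(\mathcal P')<\mathcal E(\mathcal P)$ by Pythagoras.

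We repeat until $\mathcal E(\mathcal P)\le R$, and then predict $p_{AB}$ from the guesses. The partitions at which SGD was run form an $R$-chain. The number of samples used is
$$(1+\epsilon)\frac{\log n}\rho\sum_j\frac1{\lambda(\mathcal P_j)}+o(n\log n).$$

*Removing the advice.* There are $\mathrm{polylog}\,n$ advice strings. Run one copy of the learner for each, on the same stream, until the sample budget ends. By Lemma A.6, this takes $M=\mathrm{polylog}\,n$ bits. With probability tending to one, some copy follows the correct advice.

On $\lceil\sqrt n\rceil$ further samples, accumulate in $\theta$ the loss $(f-y)^2/(n^2P_O(u,i))$ of each copy, and select the smallest. By Hoeffding's inequality, the selected copy has error at most $R+o_P(1)$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

**Proof for Theorem 4.** For a function $E:\{0,1\}^m\to[-1,1]$, let $\hat E$ denote its Fourier coefficients. Let $[E]$ be the $n\times n$ matrix of its values on the user–item pairs. Expanding the trace gives
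$$\mathbb E\,n^{-4}\operatorname{tr}\big(([E][E]^\top)^2\big)\le\sum\hat E^4+2/n. \tag{A.10}$$
By bounded differences, the normalized trace exceeds its mean by $n^{-1/3}$ with probability $e^{-\Omega(n^{1/3})}$.

We also use the following standard fact. If $Q$ is a quadratic form over $\mathbb F_2$ whose alternating form has rank $2j$, then the Fourier coefficients of $(-1)^Q$ are at most $2^{-j}$ in absolute value. Their fourth powers therefore sum to at most $4^{-j}$. For $F$ we have $j=m/4$, and for a path with $l$ edges we have $j=\lceil l/2\rceil$.

*(a)* Suppose that all agents know their first $k-1$ traits, each trait up to one global sign. Then $e_1,\dots,e_{k-1}$ and $\gamma_k$ can be computed for every pair. Put
$$\xi=y-\tfrac12-\sum_{l<k}c_l(-1)^{e_l}\gamma_l.$$
Train a new scalar coordinate by SGD on $\frac12(\xi-\gamma_kw_uw_i)^2$, with learning rate $m^{-9}$ and a small Gaussian start. By Lemma A.6, we may again analyze the linear recursion, with update matrices $\mathbf G$.

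Given the types, $\xi\gamma_k$ has mean $c_k(-1)^{e_k}+E_k$, where
$$E_k=\sum_{l>k}c_l(-1)^{e_l}\gamma_l\gamma_k+\tfrac14F\gamma_k .$$
The terms in the sum have disjoint Fourier supports. For $k\ge2$, the product $\gamma_l\gamma_k$ comes from a path with $l-k$ edges. The fourth powers of the coefficients of the sum thus add up to at most
$$c_k^4\sum_{l\ge1}4^{-\lceil l/2\rceil}=\tfrac23c_k^4.$$
For $k=1$ they add up to at most $\frac53c_2^4\le\frac23c_1^4$.

Fixing the odd-indexed bits turns $\gamma_k$ into a character, so the coefficients of $F\gamma_k$ are at most $2^{-m/4}$ in absolute value. By (A.10), with probability tending to one, $\|[E_k]\|\le0.91\,c_kn$ for all $k$.

The coefficient of $(-1)^{e_k}$ in $E_k$ is at most $2^{-m/4}$ in absolute value. By Hoeffding's inequality, $[E_k]$ and its transpose therefore map the vectors of $k$-th traits to vectors with entries of size at most $n^{1-\Omega(1)}$.

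The Weyl and Davis–Kahan inequalities now describe $\mathbb E\mathbf G$. Its top eigenvalue is $\beta=(1+o(1))m^{-9}c_k/n$. Its top unit eigenvector $v$ is within $n^{-\Omega(1)}$ of $(x_{a,k})_a/\sqrt{2n}$. All other eigenvalues lie in $[-\beta,0.92\beta]$.

With $\delta=m^{-8}$, we have
$$\mathbb E\|\mathbf Gw\|^2=O(\delta\beta)\|w\|^2,\qquad\mathbb E\langle v,\mathbf Gw\rangle^2=O(\delta\beta/n)\|w\|^2.$$
Let $X_t$ and $X_t^\perp$ be the mean squared norms of the components of $w_t/(1+\beta)^t$ along $v$ and orthogonal to $v$. Then $X_0=1$, $X_0^\perp\le2n$, and
$$X_{t+1}^\perp\le(1-\beta/10)X_t^\perp+O(\delta\beta)X_t,\qquad X_{t+1}\le X_t+O(\delta\beta/n)(X_t+X_t^\perp).$$
At $t=\lceil20\log n/\beta\rceil$, these give $X_t=1+O(\delta)$ and $X_t^\perp=O(\delta)$.

The component along $v$ is a martingale. It starts at a standard Gaussian, and its total increment has variance $O(\delta)$. With probability $1-O(m^{-3/2})$, its initial size is at least $m^{-3/2}$, while its increment and the orthogonal component are at most $m^{-3}$. In that case, $\operatorname{sign}(w_a)$ equals $x_{a,k}$, up to a global sign, for all but an $O(m^{-3})$ fraction of the agents.

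Over $nm^4$ further samples, each agent $a$ adds up $\xi\gamma_k$ times the sign of its partner. Each term is bounded and has mean $\pm c_kx_{a,k}+O(m^{-3})$. By the Chernoff and Hoeffding bounds, the signs of these sums are all correct, except with probability $2ne^{-\Omega(m^2)}$.

All $m$ stages succeed with probability $1-o(1)$. Together they use $O(nm^{11}\log n)$ samples, after which the network evaluates $p_{\rm stair}$ exactly.

*(b)* Let $s_1\ge s_2\ge\cdots$ be the singular values of $[F]/n$. Then $\sum s_j^2=1$, and $\sum s_j^4=O_P(1/d_*)$ by (A.10). If $f$ has rank $d$, then $f-\frac12$ has rank at most $d+1$. By the Eckart–Young theorem and Cauchy–Schwarz, its mean squared distance from $F/4$ is at least
$$\frac1{16}\Big(1-\sqrt{(d+1)\textstyle\sum_js_j^4}\Big)=\frac1{16}-o_P(1).$$
The mean square of $p_{\rm stair}-p_{\rm flat}$ has expectation $\sum c_k^2=O(1/m)$, which proves the first claim.

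Since $\sum c_k<\frac14$, the Bayes classifier is $F$. By Forster (2002), a matrix with the same signs as an $n\times n$ sign matrix $S$ has rank at least $n/\|S\|$. Here this equals $1/s_1=\Omega_P(d_*^{1/4})$.

*(c)* Offline least squares with the similarity $p_{\rm flat}$ chooses among $2^{2nm}$ assignments of types, one of which is correct. Hoeffding's inequality and a union bound give error $O_P(\sqrt{nm/T})$, which is $o_P(1)$ for $T=n\log^2n$.

For the lower bound, the partition with one cell per side is equitable. It has $\mathcal E=\frac1{16}-o(1)$ and $\lambda=\Theta(2^{-m/2})$, and we can take $q=2^m$. For $T\le n2^{m/2}$ we have $\lambda\rho T=O(1)$. The error term of Theorem 1 is then at most $2^{O(m)}n^{-1/4}\,\mathrm{polylog}\,n$, which vanishes when $c$ is small. ∎

## A.4 Auxiliary Lemmas

**Lemma A.5 (Weights).** *There are weights $h_a\in[\kappa^{-2},\kappa^2]$ such that $\sum_bP(a,b)h_b=\rho h_a$ and $\sum h_a^2=n$ on each side. If $\lambda=\lambda(\mathcal P)>0$ and $\eta\in(0,1]$, there is a family $J$ such that*
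$$I\preceq J_A\preceq(3q/\eta)I,\qquad\mathcal L(J)\preceq(1+\eta)\lambda J.$$

*Proof.* Take the positive top singular vectors of $P_O$, scaled to norm $\sqrt n$. By the eigenvalue equation, two entries on the same side differ by a factor of at most $\kappa^2$.

Next, put $J=\sum_{k\ge0}((1+\eta)\lambda)^{-k}\mathcal L^k(I)$. All terms are positive semidefinite, and $\mathcal L(J)=(1+\eta)\lambda(J-I)$. In the norm of Section 3.3, $\|J\|\le(2/\eta)\|I\|\le2\sqrt{2q}/\eta$. The upper bound on $J_A$ follows from $\pi(A)\ge1/q$. ∎

**Lemma A.6 (Small initialization and finite precision).** *Consider any of the SGD recursions above, run for $T\le n\,\mathrm{polylog}\,n$ steps. There is a scale $\iota$, with $\log(1/\iota)=O(\log n+T/n)$, for which the following holds. Start at $\iota w_0$ with $w_0$ standard Gaussian, and round all coordinates to multiples of $\iota^3$. With probability $1-O(1/n)$, all embeddings have norm at most $1$, and the iterates divided by $\iota$ stay within $O(n^{-2})$ of the linear recursion started at $w_0$.*

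*Proof.* Give each agent a counter $g_a$, initially $1$. When $a$ meets $b$, replace $g_a$ by $g_a+Cg_b+1$, and likewise for $b$. Here $C$ bounds the coefficients of the updates. The counters only increase, and the mean of their sum is at most $(2n+2T)e^{C\kappa T/n}$. So with probability $1-1/n$, they all stay below
$$\mu=n(2n+2T)e^{C\kappa T/n}.$$

Take $\iota=(n\mu)^{-3}$. With probability $1-O(1/n)$, all initial embeddings have norm at most $\iota n$. By induction, agent $a$ always has norm at most $\iota ng_a$. The cubic term of the gradient and the rounding thus change each update by $O((\iota n\mu)^3)$.

These errors propagate according to the same counters. Each embedding therefore differs from the linear recursion at scale $\iota$ by $O((\iota n\mu)^3\mu)=O(\iota n^{-3})$. Summing squares over the $2n$ agents gives the claim. ∎
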